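# LONG-HORIZON MARKOV OPTIMALITY ON POWER REWARD SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Furukawa and Iwamoto [4] developed dynamic programming (DP) for nested objective functions $g(r_1;g(r_2;\cdots g(r_N;d)\cdots))$. Under random transitions their theory requires stochastic recursiveness, which lets a conditional expectation pass through $g$. Their list of reward systems (RS) ends with two that lack this property: the *backward power* RS, $g(r;c)=r^c$, and the *forward power* RS, $g(r;c)=c^r$. They treat these only in the deterministic case.

Later work has met the failure of stochastic recursiveness by enlarging the state. Kreps [10] and Bäuerle and Rieder [1] did so for expected utilities, and Iwamoto and Fujita [7] and Iwamoto [6] for minimum and associative criteria. Jones and Peet [8] measured the dimension of the enlargement, and Haskell [5] constructed a minimal one for history-dependent preferences. For the backward power RS the natural addition to the state is the function $c\mapsto r_1^{r_2^{\cdots^{c}}}$, which in effect lists all past rewards.

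In this paper we ask whether an optimal policy on a power RS has any use for this information. We take finite state and action sets, and transition probabilities which are multiples of $1/D$. Let $\tau_\ell$ denote the tower of $\ell$ twos.

For the backward power RS with integer rewards in $[2,\tau_{N-2}]$ and positive integer terminal rewards, we prove that a Markov policy is exactly optimal whenever $N\geqq7$ and $D\leqq\tau_N$. The last bound cannot be raised to $\tau_{N+1}$. A fixed model with such integer data thus needs no memory at any long horizon, although the Principle of Optimality may fail in it. The same long-horizon conclusion holds for the forward power RS with algebraic rewards greater than $1$ and a constant terminal reward greater than $1$.

For the backward power RS with real rewards there is a threshold. Let rewards and terminal rewards range over a finite set $R\subset(1,\infty)$ with at least two elements. If $\min R\leqq e^{1/e}$, some model needs memory at every long horizon. Above $e^{1/e}$, Markov policies are optimal at long horizons for almost every $R$. More precisely, the exceptions on each curve $t\mapsto\{\rho^t:\rho\in R\}$ have Hausdorff dimension zero. Exceptions do occur. For almost every fixed $R$ above the threshold we also find an optimal policy at long horizons in polynomial time, although the total reward may take exponentially many values.

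The optimal decisions come from a lexicographic recurrence on distributions. DP with ordered returns goes back at least to Sobel [14], and Blackwell [2] obtained a lexicographic criterion from an ordinary one near a limit. What has to be proved here is that distinct towers lie far enough apart for the two criteria to agree exactly. For arithmetic rewards we use linear forms in logarithms, as Tijdeman [15] did for gaps between integers with small prime factors. For real rewards we use a minimum modulus estimate.

Section 2 gives the recurrence. Section 3 treats arithmetic rewards and Section 4 real rewards. Section 5 is concerned with computation, and Section 6 contains examples.

## 2. Lexicographic recurrence.

### 2.1. Notation and definitions.

An $N$-stage problem consists of a finite state set $S$, finite nonempty action sets $A_n(s)$, transition laws $q_n(s'\mid s,a)$, stage-wise rewards $r_n(s,a,s')>1$ and a terminal reward $d(s)\geqq1$. A *stationary model* has data independent of $n$, and so defines a problem for every $N$. The following assumption is in force throughout.

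**(G).** Every $q_n(s'\mid s,a)$ is an integer multiple of $1/D$, where $D\geqq2$ is an integer.

Let $g(r;c)$ be $r^c$ or $c^r$. For a history $h_n=(s_1,a_1,\dots,s_n)$ with rewards $r_1,\dots,r_{n-1}$, put
$$G_{h_n}(c)=g(r_1;g(r_2;\cdots g(r_{n-1};c)\cdots)),\qquad G_{h_1}(c)=c .$$
This function is positive and strictly increasing for $c\geqq1$. The total reward is $G_{h_{N+1}}(d(s_{N+1}))$.

Policies may be random and may depend on the whole history. As in [4], a policy is *optimal* if it maximizes the expected total reward for every initial state. A *Markov* policy is a sequence $\{f_1,\dots,f_N\}$ with $f_n(s)\in A_n(s)$.

The sets of *tail values* are $C_{N+1}=d(S)$ and
$$C_n=\{g(r;c)\mid r\text{ is a value of }r_n,\ c\in C_{n+1}\}.$$

DEFINITION 2.1. Stage $n$ is *steep* if $G_{h_n}(c')>D^N G_{h_n}(c)$ for every $h_n$ and all $c<c'$ in $C_n$.

For distinct probability measures $\mu,\nu$ of finite support, write $\mu\succ\nu$ if $\mu$ has the greater mass at the largest point where their masses differ. This is a total order.

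### 2.2. The recurrence and the optimality of Markov policies.

Let $\mu_{N+1}(s)$ be the unit mass at $d(s)$. For $n=N,\dots,1$ define
$$\mu_n(s,a)=\sum_{s'}q_n(s'\mid s,a)\;g(r_n(s,a,s');\cdot)_*\,\mu_{n+1}(s'),\qquad 
\mu_n(s)=\max_{a\in A_n(s)}\mu_n(s,a). \tag{2.1}$$
Here the star denotes the image measure, and the maximum refers to $\succ$. Let $A_n^*(s)$ be the set of maximizing actions. The measures $\mu_n(s,a)$ live on $C_n$, and their masses are multiples of $D^{-N}$.

THEOREM 2.1. *Suppose that stages $2,\dots,N$ are steep. Then for $n\geqq2$ the optimal actions after any history $h_n$ are exactly those of $A_n^*(s_n)$. An optimal Markov policy is obtained by taking $f_n(s)\in A_n^*(s)$ for $n\geqq2$ and letting $f_1(s)$ maximize the mean of $\mu_1(s,a)$. If stage $1$ is also steep, the latter condition means $f_1(s)\in A_1^*(s)$.*

PROOF. Let stage $n$ be steep, and put $G=G_{h_n}$. Suppose that $\mu=\mu_n(s,a)\succ\nu=\mu_n(s,a')$, and let $c^*$ be the largest point where their masses differ. Then
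$$\int G\,d\mu-\int G\,d\nu\ \geqq\ D^{-N}G(c^*)-\max_{c\in C_n,\,c<c^*}G(c)\ >0. \tag{2.2}$$

Let $U_n(h_n)$ be the optimal expected total reward given $h_n$. These numbers, and the optimal actions, are determined by ordinary backward induction on the finite tree of histories. We claim that $U_n(h_n)=\int G_{h_n}\,d\mu_n(s_n)$ for $n\geqq2$.

This is clear for $n=N+1$. If it holds for $n+1$, then the action $a$ after $h_n$ is worth
$$\sum_{s'}q_n(s'\mid s_n,a)\,U_{n+1}(h_n,a,s')=\int G_{h_n}\,d\mu_n(s_n,a).$$
At a steep stage, (2.2) shows that the maximizers are the elements of $A_n^*(s_n)$, and the claim follows for $n$. For $n=1$ the displayed value is the mean of $\mu_1(s_1,a)$. ∎

All our negative results use one *test model* for the backward power RS. Let $1<\alpha<\beta$. Two initial states lead surely to a common state, with rewards $\alpha$ and $\beta$ respectively. The only choice is made at that state. The *safe* action gives the tail value $y$. The *risky* action gives $z$ with probability $\lambda$ and $x$ with probability $1-\lambda$, where $x<y<z$. Put
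$$\lambda(\rho)=\frac{\rho^y-\rho^x}{\rho^z-\rho^x}.$$

LEMMA 2.1. *We have $\lambda(\beta)<\lambda(\alpha)$. If $\lambda(\beta)<\lambda<\lambda(\alpha)$, the test model has no optimal Markov policy.*

PROOF. The quantity $\beta^c$ is a strictly convex function of $\alpha^c$. Hence $\beta^y<\lambda(\alpha)\beta^z+(1-\lambda(\alpha))\beta^x$, which is the first assertion. For $\lambda$ between the two values, the safe action is strictly better after the reward $\alpha$, and the risky one after the reward $\beta$. ∎

## 3. Arithmetic rewards.

We use the theorem of Matveev [12] in the form given in [3, Theorem 9.4].

PROPOSITION 3.1. *Let $\alpha_1,\dots,\alpha_k$ be positive elements of a real number field of degree $\delta$, and let $b_1,\dots,b_k$ be integers with $|b_i|\leqq B$. Let $H_i\geqq\max\{\delta\,\mathrm{ht}(\alpha_i),|\log\alpha_i|,0.16\}$, where $\mathrm{ht}$ is the absolute logarithmic height. If $\Lambda=\alpha_1^{b_1}\cdots\alpha_k^{b_k}-1\neq0$, then*
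$$\log|\Lambda|>-1.4\cdot30^{k+3}k^{4.5}\delta^2(1+\log\delta)(1+\log B)H_1\cdots H_k .$$

### 3.1. Backward power DP.

Put $\tau_0=1$ and $\tau_{\ell+1}=2^{\tau_\ell}$. Thus $\tau_4=65536$ and $\tau_5=2^{65536}$.

LEMMA 3.1. *Let $\ell\geqq6$ and $T=\tau_{\ell-1}$. Let $x<y$ be two towers, each consisting of $\ell$ integers from $[2,T]$ surmounted by a positive integer. Then $y-x\geqq2^{1.4T}$.*

PROOF. Write $x=a^u$ and $y=b^v$, where $a,b$ are the lowest entries. Then $u,v\geqq T$ and $y>2^T$.

We first show that $y\geqq3^T$. This is clear if $b\geqq3$. If $b=2$, then $v>T$. Now either $v$ is a power of $2$, or $v\geqq3^{\tau_{\ell-2}}$. In both cases $v\geqq2T$, so that $y\geqq4^T$.

Put $L=\log y$. Then $L\geqq T\geqq2^{65536}$, and $u,v\leqq2L$. Apply Proposition 3.1 to $a^ub^{-v}-1$, with $\delta=1$ and $H_1=H_2=\log L$. We obtain
$$\log(1-x/y)>-10^9(1+\log2L)(\log L)^2\geqq-L/10 .$$
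Hence $y-x\geqq y^{0.9}\geqq3^{0.9T}\geqq2^{1.4T}$. ∎

THEOREM 3.1. *Consider a backward power problem with $N\geqq7$ and $D\leqq\tau_N$. Suppose that its stage-wise rewards are integers in $[2,\tau_{N-2}]$ and its terminal rewards are positive integers. Then stages $2,\dots,N$ are steep, and there is an optimal Markov policy.*

PROOF. Let $n\geqq2$, and let $c<c'$ belong to $C_n$. Then $G_{h_n}(c)=r_1^x$ and $G_{h_n}(c')=r_1^y$, where $x<y$ are towers as in Lemma 3.1 with $\ell=N-1$. With $T=\tau_{N-2}$ we get
$$\log_2\frac{G_{h_n}(c')}{G_{h_n}(c)}\geqq y-x\geqq2^{1.4T}>N2^T=N\log_2\tau_N\geqq N\log_2D .$$
Theorem 2.1 now applies. ∎

In particular, every stationary model with integer rewards at least $2$ and positive integer terminal rewards has an optimal Markov policy for all large $N$.

REMARK. Proposition 3.1 and the upper bound on the rewards are needed only at stage $2$. At later stages $x$ and $y$ are both powers of $r_2$, so that $y-x\geqq y/2$.

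THEOREM 3.2. *For every $N\geqq4$ there is a stationary backward power model with rewards in $\{2,3,4\}$, $d\equiv1$ and $D\leqq\tau_{N+1}$, whose $N$-stage problem has no optimal Markov policy.*

PROOF. Take the test model with $\alpha=2$ and $\beta=4$. Let its three branches pay $2$, $3$ and $4$ respectively, and then enter an absorbing state paying $2$. With $u=\tau_{N-2}\geqq4$, the tail values are $x=2^u$, $y=3^u$ and $z=4^u$. Since $2y\leqq z$,
$$\lambda(4)<4^{y-z}\leqq2^{-z}<\lambda(2).$$
Take $\lambda=1/D$ with $D=2^z$, and apply Lemma 2.1. Finally $z=2^{2u}\leqq2^{2^u}=\tau_N$, so that $D\leqq\tau_{N+1}$. ∎

### 3.2. Forward power DP.

THEOREM 3.3. *Let $R$ be a finite set of real algebraic numbers greater than $1$, and let $d>1$ be a real constant. There is $N_0=N_0(R,d,D)$ with the following property. In every forward power problem with rewards in $R$, terminal reward $d$ and $N\geqq N_0$, all stages are steep. Hence such a problem has an optimal Markov policy.*

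PROOF. For $c<c'$ in $C_n$ we have $G_{h_n}(c)=d^P$ and $G_{h_n}(c')=d^{P'}$, where $P<P'$ are products of $N$ elements of $R$. The quotient $P'/P$ is a product of powers of the elements of $R$, with exponents in $[-N,N]$. By Proposition 3.1, $P'/P-1\geqq N^{-C}$ for $N\geqq2$, where $C$ depends only on $R$. Therefore
$$(P'-P)\log d\geqq(\min R)^NN^{-C}\log d,$$
and the right side exceeds $N\log D$ for large $N$. ∎

## 4. Real rewards.

### 4.1. Notation and definitions.

From now on we treat the backward power RS. Let $R\subset(1,\infty)$ have $k$ elements, $2\leqq k<\infty$, and let all stage-wise and terminal rewards lie in $R$. Put
$$W_1=R,\qquad W_{\ell+1}=\{\rho^x\mid\rho\in R,\ x\in W_\ell\}.$$
Then $C_n\subset W_{N+2-n}$.

DEFINITION 4.1. The set $R$ is *eventually Markov* if every stationary model on $R$ with rational transition probabilities has an optimal Markov policy for all large $N$.

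DEFINITION 4.2. The set $R$ is *separated* if $\min R>e^{1/e}$ and there is $\theta>1$ such that, for all large $\ell$, any $x<y$ in $W_\ell$ satisfy $y\geqq x^\theta$.

We shall vary $R$ along the curve $R^t=\{\rho^t\mid\rho\in R\}$, $t>0$. Put $\omega=\log t$ and $\kappa(\rho)=\log\log\rho$. A word $w$ over $R$, read from the top downward, determines a tower with entries in $R^t$. Let $p_w(\omega)$ be the $\log\log$ of this tower. Then
$$p_\rho(\omega)=\omega+\kappa(\rho),\qquad p_{w\rho}(\omega)=e^{p_w(\omega)}+\omega+\kappa(\rho). \tag{4.1}$$
By induction, $p_w$ is entire, and at each real point its Taylor coefficients of positive order are nonnegative. In particular $p_w$ is increasing on the real line.

The condition $\min R^t>e^{1/e}$ reads $\omega>\omega_*$, where $\omega_*=-1-\kappa(\min R)$. Since $e^p\geqq1+p$, we have $p_{w\rho}\geqq p_w+(\omega-\omega_*)$. So for $\omega>\omega_*$ the numbers $p_w$ grow at least linearly with the length $|w|$. Two further applications of (4.1) give
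$$\min_{|w|=\ell}\ \ell^{-2}\log p_w(\omega)\to\infty\qquad(\ell\to\infty), \tag{4.2}$$
uniformly on compact subsets of $(\omega_*,\infty)$.

### 4.2. The threshold.

THEOREM 4.1. (a) *If $\min R\leqq e^{1/e}$, there is a stationary model on $R$, with rational transition probabilities, which has no optimal Markov policy for any large $N$.*

(b) *If $R$ is separated, there is $N_0=N_0(R,D)$ such that all stages are steep whenever $N\geqq N_0$. In particular $R$ is eventually Markov. Moreover, if $f_n(s)\in A_n^*(s)$ for all $n$ and $s$, then every final subsequence of $\{f_1,\dots,f_N\}$ with at least $N_0$ terms is optimal for the remaining problem.*

PROOF. (a) Let $\alpha=\min R$, and let $\beta$ be another element of $R$. By Euler's theorem (see [9]), the towers of $\alpha$'s converge to a finite $\xi$ with $\alpha^\xi=\xi$. In the test model let the terminal reward be $\alpha$, and let the three branches pay
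$$\alpha,\alpha,\alpha,\dots;\qquad\beta,\alpha,\alpha,\dots;\qquad\beta,\beta,\alpha,\dots.$$
As $N\to\infty$, the tail values converge to $\xi<\beta^\xi<\beta^{\beta^\xi}$. By Lemma 2.1 we can choose a rational $\lambda$ strictly between the limits of $\lambda(\beta)$ and $\lambda(\alpha)$. The same lemma then applies for all large $N$.

(b) For $c<c'$ in $C_n$, the numbers $G_{h_n}(c)<G_{h_n}(c')$ belong to $W_{N+1}$. For large $N$ their ratio is at least $(\min W_{N+1})^{\theta-1}$, and by (4.2) this eventually exceeds $D^N$. Now apply Theorem 2.1. The last assertion holds because (2.1), stopped at stage $n$, is the recurrence of the problem beginning at that stage. ∎

To see how common separation is, we need two lemmas. The first is a simple form of the classical minimum modulus theorem (cf. [11, Chapter I]).

LEMMA 4.1. *Let $F$ be holomorphic near the disc $|\zeta|\leqq4$, with $F(0)\neq0$. Suppose that $|F|\leqq e^m|F(0)|$ on this disc, where $m\geqq1$. Then $F$ has at most $2m$ zeros in $|\zeta|\leqq2$. If $|\zeta|\leqq1$ and $\zeta$ has distance at least $e^{-m}$ from these zeros, then $|F(\zeta)|\geqq e^{-5m^2}|F(0)|$.*

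PROOF. Let $\zeta_1,\dots,\zeta_j$ be the zeros in question, counted with multiplicity. Jensen's formula gives $j\log2\leqq m$.

Put $\Phi=F/\prod(\zeta-\zeta_i)$. On $|\zeta|=4$ we have $|\zeta-\zeta_i|\geqq|\zeta_i|$, so $|\Phi|\leqq e^m|\Phi(0)|$ on the whole disc. Thus $m-\log|\Phi/\Phi(0)|$ is nonnegative and harmonic in $|\zeta|<2$. By Harnack's inequality it is at most $3m$ in $|\zeta|\leqq1$. There we have
$$|\Phi|\geqq e^{-2m}|\Phi(0)|\geqq e^{-2m}2^{-j}|F(0)|\geqq e^{-3m}|F(0)|.$$
At the stated points, therefore, $|F|\geqq e^{-jm-3m}|F(0)|\geqq e^{-5m^2}|F(0)|$. ∎

The second lemma says that a small change of $\omega$ raises every tower by less than one storey.

LEMMA 4.2. *Let $J\subset(\omega_*,\infty)$ be a compact interval. There are $\varepsilon\in(0,1/5]$ and $\ell_1$ such that*
$$p_w(\omega+5\varepsilon)\leqq\exp\big(p_w(\omega)^{1/3}\big)\qquad\text{for }\omega\in J,\ |w|\geqq\ell_1 .$$

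PROOF. Let $M$ bound $|\omega+\kappa(\rho)|$ for $\omega\in J+[0,1]$ and $\rho\in R$. Choose $L$ so large that every $p\geqq L$ satisfies
$$p+1\leqq\exp(p^{1/3}),\qquad e^p+M\leqq e^{p+1},\qquad \exp(p^{1/3})+1\leqq(e^p-M)^{1/3}.$$
By (4.2), choose $\ell_1$ such that $p_w\geqq L$ on $J$ whenever $|w|\geqq\ell_1$. Then choose $\varepsilon$ such that $p_w(\omega+5\varepsilon)\leqq p_w(\omega)+1$ on $J$ for the finitely many words of length $\ell_1$. The assertion holds for these words.

Suppose that it holds for $w$, and put $p=p_w(\omega)$ and $P=p_w(\omega+5\varepsilon)\geqq p$. Then
$$p_{w\rho}(\omega+5\varepsilon)\leqq e^{P+1}\leqq\exp\big((e^p-M)^{1/3}\big)\leqq\exp\big(p_{w\rho}(\omega)^{1/3}\big).\qquad∎$$

THEOREM 4.2. *Put $t_*=1/(e\log\min R)$. There is a bounded, relatively closed set $E\subset(t_*,\infty)$ of Hausdorff dimension zero such that $R^t$ is separated for every $t\in(t_*,\infty)\setminus E$.*

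PROOF. Let $\sigma$ and $\Delta$ be the least and the greatest of the numbers $|\kappa(\rho)-\kappa(\rho')|$, $\rho\neq\rho'$. Put $\eta=\min(\sigma,1)/2$. Call $\omega>\omega_*$ *good at level $\ell$* if, for all distinct words $w,w'$ of length $\ell$,
$$e^{p_w(\omega)}>1+\Delta/\eta,\qquad|p_w(\omega)-p_{w'}(\omega)|>\eta. \tag{4.3}$$

Such a point is also good at level $\ell+1$. Indeed, the first inequality persists because $p_{w\rho}>p_w$. Two extensions of the same word give values differing by at least $\sigma$. For $w\ne w'$, (4.3) and the mean value theorem give
$$|e^{p_w(\omega)}-e^{p_{w'}(\omega)}|>\Delta+\eta, \tag{4.4}$$
and (4.4) implies $|p_{w\rho}(\omega)-p_{w'\rho'}(\omega)|>\eta$ for all $\rho,\rho'$.

Call $\omega$ *good* if it is good at some level. The good points form an open set. At each of them $R^t$ is separated, with $\theta=e^\eta$. All large $\omega$ are good at level $1$. It remains to show that the other points form a set of dimension zero.

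Fix a compact interval $J\subset(\omega_*,\infty)$ whose right end is good, and take $\varepsilon$ from Lemma 4.2. Let $\omega_0\in J$ be good, and put $I=J\cap[\omega_0-\varepsilon,\omega_0+\varepsilon]$. We claim that the points of $I$ which are not good form a set of dimension zero.

Let $\ell$ be large, and let $w\ne w'$ be words of length $\ell$. All estimates below hold for large $\ell$ uniformly in $w$, $w'$ and $\omega\in I$, by (4.2). Put
$$F(\zeta)=(p_w-p_{w'})(\omega_0+\varepsilon\zeta),\qquad 
m=\log\Big(\frac2\eta\max\{p_w(\omega_0+4\varepsilon),\,p_{w'}(\omega_0+4\varepsilon)\}\Big).$$
Then $|F(0)|>\eta$ and $m\geqq\ell^2$. All Taylor coefficients of $p_w$ and $p_{w'}$ at $\omega_0$ are nonnegative. Hence $|F|\leqq\eta e^m\leqq e^m|F(0)|$ on $|\zeta|\leqq4$. By Lemma 4.1,
$$|p_w(\omega)-p_{w'}(\omega)|\geqq\eta e^{-5m^2} \tag{4.5}$$
for all $\omega\in I$ outside at most $2m$ intervals of length $2\varepsilon e^{-m}$.

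Let $\omega\in I$ satisfy (4.5), and put $p=\max\{p_w(\omega),p_{w'}(\omega)\}$. Since $\omega_0+4\varepsilon\leqq\omega+5\varepsilon$, Lemma 4.2 gives
$$m\leqq\log(2/\eta)+p^{1/3}\leqq2p^{1/3}.$$
Using $1-e^{-x}\geqq x/2$ on $[0,1]$, we find
$$|e^{p_w(\omega)}-e^{p_{w'}(\omega)}|\geqq\tfrac12\eta\exp\big(p-20p^{2/3}\big)>\Delta+\eta .$$
This is (4.4). Thus a point of $I$ which avoids the exceptional intervals of every pair $w,w'$ is good at level $\ell+1$.

For any $\delta>0$, the $\delta$-th powers of the lengths of all these intervals have sum at most
$$k^{2\ell}\sup_{m\geqq\ell^2}2m\,(2e^{-m})^\delta .$$
This tends to $0$ as $\ell\to\infty$, and the claim is proved.

By the claim, good points are dense in $I$. If $I$ does not reach the left end of $J$, we choose a good point in $[\omega_0-\varepsilon,\omega_0-\varepsilon/2]$ and repeat the argument there, with the same $\varepsilon$. Starting from the right end, we cover $J$ in finitely many steps. Countably many such intervals $J$ exhaust $(\omega_*,\infty)$, and $t=e^\omega$ preserves Hausdorff dimension. ∎

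COROLLARY 4.1. *The set $R^t$ is eventually Markov for no $t\leqq t_*$, and for every $t>t_*$ outside a set of Hausdorff dimension zero. For each $k\geqq2$, the $k$-tuples whose entries form a separated set contain an open subset of full measure of $(e^{1/e},\infty)^k$.*

PROOF. The first assertion combines Theorems 4.1 and 4.2. Among tuples with distinct entries, goodness of $\omega=0$ is an open condition. In the coordinates $\kappa(\rho)$, the curves $R^t$ are the lines parallel to $(1,\dots,1)$. The second assertion therefore follows from the proof of Theorem 4.2 and Fubini's theorem. ∎

### 4.3. An exceptional set of rewards.

A single non-integer terminal reward can defeat the conclusion of Theorem 3.1 at infinitely many horizons.

THEOREM 4.3. *There are a number $d\in(2,3)$ and a stationary model with stage-wise rewards in $\{2,3\}$, terminal rewards in $\{2,d\}$ and $D=2$, which has no optimal Markov policy for any large odd $N$.*

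PROOF. Put $\varphi(x)=\log_2\log_2x$ and $\gamma=\varphi(3)=0.664\ldots$. Define
$$x_0=y_0=2,\qquad x_{j+1}=2^{2^{x_j}},\qquad y_{j+1}=3^{2^{y_j}}.$$
Then $y_1=81$, $y_j-x_j\to\infty$, and $\varphi(y_{j+1})=y_j+\gamma$.

Let $z_{j,m}=\varphi^m(y_{j+m})$, where $\varphi^m$ is the $m$-th iterate. We claim that for $m\geqq1$ and $j\geqq0$,
$$y_j+\gamma\leqq z_{j,m}\leqq y_j+\gamma+1/y_{j+1}. \tag{4.6}$$
This is clear for $m=1$. If it holds for $m$, then $y_{j+1}\leqq z_{j+1,m}\leqq y_{j+1}+1$. Since $0<\varphi'(x)\leqq1/x$ for $x\geqq81$, it follows for $z_{j,m+1}=\varphi(z_{j+1,m})$.

Moreover $z_{j,m+1}=\varphi^m(y_{j+m}+\gamma)\geqq z_{j,m}$. So the limit $z_j=\lim_m z_{j,m}$ exists, and it satisfies
$$z_{j+1}=2^{2^{z_j}},\qquad z_j-y_j\to\gamma .$$
Put $d=z_0$. By (4.6), $2<d<3$.

Take the test model with $\alpha=2$, $\beta=3$ and $\lambda=1/2$. The safe action starts a cycle paying $3,2,3,2,\dots$, with terminal reward $2$. The risky action pays $2$ and leads to one of two absorbing states, both paying $2$, whose terminal rewards are $d$ and $2$.

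For $N=2j+1$ with $j\geqq1$, the three tail values are $x_j<y_j<z_j$. Hence $\lambda(\rho)\to\rho^{-\gamma}$ as $j\to\infty$. Since
$$3^{-\gamma}=0.48\ldots<\tfrac12<2^{-\gamma}=0.63\ldots,$$
Lemma 2.1 applies for all large $j$. ∎

## 5. Computation of the optimal decisions.

The measures in (2.1) may have exponentially many atoms. We show that $|S|$ atoms per stage carry all the information needed. The use of linear dependence to discard words comes from the reduction of weighted automata (Schützenberger [13]).

LEMMA 5.1. *Let $R$ be separated, or let it consist of integers. Then $(\rho,x)\mapsto\rho^x$ is injective on $R\times W_\ell$ for all large $\ell$. If $R$ is separated, then for all large $\ell$ the numbers $\rho^x$ are ordered first by $x$ and then by $\rho$.*

PROOF. Let $R$ be separated. For large $\ell$, any $x<y$ in $W_\ell$ satisfy $y\geqq x^\theta>x\log\max R/\log\min R$. Hence $(\max R)^x<(\min R)^y$, which gives both assertions.

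Let $R$ consist of integers, and suppose that $\rho^x=\rho'^{\,y}$ with $\rho\neq\rho'$ and $x,y\in W_\ell$. Then $x/y=\log\rho'/\log\rho$ is a rational number other than $1$, taken from a finite set. Choose a prime which occurs in it with exponent $j\ne0$.

Write $x=a^u$ and $y=b^v$, with $a,b\in R$ and $u,v\in W_{\ell-1}$. If the prime occurs in $a$ and $b$ with exponents $i$ and $i'$, then $iu-i'v=j$. The integers $i,i',j$ are bounded in terms of $R$. So for large $\ell$ both $i$ and $i'$ are positive, and
$$0<\Big|\frac{i}{i'}\,u\,v^{-1}-1\Big|\leqq\frac{|j|}{v}.$$
But $u$ and $v$ are powers of elements of $R$, with integer exponents $O(\log v)$. Proposition 3.1 bounds the middle term below by $(\log v)^{-C}$, where $C$ depends only on $R$. This is impossible for large $\ell$. ∎

THEOREM 5.1. *Fix $R$. If $R$ is separated, all the sets $A_n^*(s)$ can be computed in time polynomial in $N$, $|S|$, the number of actions and $\log D$. If $R$ consists of integers, the same holds given an oracle which compares two towers presented by their entries.*

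PROOF. Call a column of a matrix a *pivot* if it is not a linear combination of the columns to its left. The first column in which two rows differ is a pivot. A column which is not a pivot remains so when rows are removed. Consequently, deleting columns which are not pivots changes neither the lexicographic order of the rows nor the pivots of any submatrix formed from some of the rows.

Let $M_n$ and $Q_n$ be the matrices whose rows are the measures $\mu_n(s)$ and $\mu_n(s,a)$ respectively. Their columns are indexed by $W_{N+2-n}$ in decreasing order. The order $\succ$ is the lexicographic order of the rows, and $M_n$ consists of rows of $Q_n$. We store only the pivots of $M_n$, at most $|S|$ in number, together with words representing their indices.

Let $\ell_0$ be a level from which Lemma 5.1 holds. The last stages, where $N+2-n\leqq\ell_0$, are computed in full from a fixed finite table for $W_1,\dots,W_{\ell_0}$.

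At an earlier stage, injectivity shows that the column of $Q_n$ indexed by $\rho^c$ equals $B_\rho M_{n+1}(\cdot,c)$. Here $B_\rho((s,a),s')$ is $q_n(s'\mid s,a)$ if $r_n(s,a,s')=\rho$, and is $0$ otherwise. Suppose that $c$ does not index a pivot of $M_{n+1}$. Then this column is a linear combination of the columns indexed by $\rho^{c'}$ with $c'>c$, and these lie to its left. It may therefore be deleted.

At most $k|S|$ columns remain, and they are computed from the stored pivots of $M_{n+1}$. We sort them, compare rows to obtain $A_n^*(s)$, and find the pivots of $M_n$ by Gaussian elimination. All matrix entries are multiples of $D^{-N}$ in $[0,1]$, so the arithmetic takes polynomial time. Only the sorting involves the size of the towers. For separated $R$ it is lexicographic above level $\ell_0$, by Lemma 5.1, and needs no oracle. ∎

For separated $R$ and $N\geqq N_0(R,D)$, this yields an optimal policy in polynomial time. For integer $R$, under the hypotheses of Theorem 3.1, it yields the optimal decisions at stages $2,\dots,N$ from comparisons of two towers.

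REMARK. We have not decided whether every finite set of integers greater than $1$ is separated; Theorem 3.1 does not depend on this. Nor have we decided whether Theorem 3.3 extends to non-constant algebraic terminal rewards.

## 6. Examples.

EXAMPLE 1. Let $N\geqq7$ and $d\equiv1$, and let the first $N-1$ stages pay $2$ without any choice. At stage $N$, the first action pays $4$ surely. The second pays $2$ or $5$, each with probability $1/2$.

The one-stage problem selects the first action, since $4>7/2$. So does the recurrence (3.7) of [4], applied formally. By Theorems 2.1 and 3.1, however, only the second action is optimal in the $N$-stage problem. Thus the Principle of Optimality fails at the last stage, however large $N$ is. The restriction on the length of the final subsequence in Theorem 4.1(b) excludes just this kind of failure.

EXAMPLE 2. Let $R=\{2,3\}$ and $c=\log_23$. In the notation of the proof of Theorem 4.2, $\sigma=\Delta=\log c$ and $e^\eta=\sqrt c$. The eight words of length $3$ give the towers
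$$16,\quad81,\quad256,\quad512,\quad6561,\quad19683,\quad2^{27},\quad3^{27},$$
each at least twice the preceding one.

Hence the logarithms of the towers given by two distinct words of length $4$ have ratio at least $\min(c,2/c)$. This exceeds $\sqrt c$, because $1<c^3<4$. Each of these logarithms is at least $16\log2>3=1+\Delta/\eta$. So $\omega=0$ is good at level $4$, and $R$ is separated.

By Theorems 4.1 and 5.1, stochastic backward power problems on $\{2,3\}$ with $N\geqq N_0(R,D)$ have optimal Markov policies which can be found in polynomial time. By Theorem 4.3, adding one suitable terminal reward between $2$ and $3$ makes memory necessary at infinitely many horizons.
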